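\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf A Short Proof of the Risk Bound for Distributionally Robust Individualized Treatment Rules with Multi-Source Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A treatment rule learned from several populations can be protected against posterior shift by maximizing its worst-case value over mixtures of those populations. Cui, Su and Zhao (2026) gave a closed form for such a rule and a risk bound for its estimator. We obtain the closed form from one directional derivative, and the risk bound from a second directional derivative and an inequality between real numbers. No minimax theorem or convergence rate for the mixture weights is needed. The original eigenvalue condition turns out to keep the bandwidth away from zero, which proves the original bound in three lines but leaves it uninformative. Our main argument therefore works under a relaxed condition that allows the bandwidth to vanish. It gives the same bound or a sharper one, except in one regime where an example shows that the bound is false under the relaxed condition.
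\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) assigns treatment on the basis of covariates. In a single population, the best rule treats the individuals whose conditional average treatment effect (CATE) is positive. With several source populations, the CATE of the target may agree with none of the source CATEs. For this setting, \citet{csz} introduced the prior information-based distributionally robust ITR (PDRO-ITR). Their Theorem~2 expresses it as a threshold rule, and their Theorem~3 bounds the risk $\cR$ of its estimator by
\begin{equation}\label{eq:target}
\cR\lesssim\left[\Delta_\omega+\Delta_C+h^{2-2\beta}n^{-1}+h^{3-\beta}\right]^{\frac{1+\alpha}{2+\alpha}}.
\end{equation}
Here $\Delta_\omega$ and $\Delta_C$ are nuisance errors, $h$ is a bandwidth, and $\alpha$ and $\beta$ are margin and curvature exponents.

Their route to \eqref{eq:target} has two stages. A lemma reduces the risk to the squared error of the estimated mixture weights. That error must then be bounded for the minimizer of a nonconvex smoothed criterion with estimated nuisance functions. The details are deferred to a supplement that is not part of the arXiv text, so our comparison is with the route laid out in their Section~5. We know of no other proof.

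Several earlier ideas enter our argument. Thresholding a least favorable mixture is the method of the generalized Neyman--Pearson lemma \citep{ck,rk}. Splitting the covariate space at a small level of the score is the usual way to exploit a margin condition \citep{at,qm}. \citet{fhn} used convexity of the optimal value in their study of plug-in allocation rules. The closest analysis of our criterion is that of \citet{ly}, who studied sample minimizers of an expected positive part through subgradients and an integral identity in the spirit of \citet{knight}. There, no nuisance functions are estimated. Finally, adding the optimality conditions of two nearby problems is the standard stability argument for variational inequalities \citep{ks}.

In this paper, we bound the risk in a single stage. A pointwise inequality places the risk and a quadratic form in the weight error on the left, and a term linear in the weight error on the right. The optimality conditions make the coefficient of the linear term small, and completing the square removes the weight error. The results are the following.
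\begin{itemize}
\item[(i)] {\it Closed form:} One derivative identifies the PDRO-ITR. The formula requires an assumption on ties, which the margin condition supplies.
\item[(ii)] {\it Direct risk bound:} Theorem~\ref{thm:main} has a one-page proof. Its only external input is the uniform law of large numbers for Vapnik--Chervonenkis (VC) classes, used once and without localization.
\item[(iii)] {\it Range of validity:} Theorem~\ref{thm:csz} proves \eqref{eq:target} under the original conditions, for all $0<\beta<3$ and $h>0$. Those conditions exclude $h\to0$. Under a relaxed condition that permits $h\to0$, the theorem gives \eqref{eq:target} whenever $\beta\le2$ or $\Delta_C\le h^2$, and an example shows that this proviso cannot be dropped.
\end{itemize}
Section~2 fixes notation, Section~3 treats the population rule, and Section~4 recalls the estimator. Section~5 states the risk bounds, and Section~6 comments on their scope. All proofs are given in the Supplementary Materials at the end of the paper.

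\section{Preliminaries}

There are $K\ge2$ sources and a binary treatment. Source $s$ has CATE $C_0^{(s)}(\bx)$ and prior membership probability $\omega_0^{(s)}(\bx)$. We collect these in vectors $\bC_0(\bx)\in\mathbb{R}^K$ and $\bw_0(\bx)\in\cP$, where $\cP$ is the probability simplex in $\mathbb{R}^K$. The symbols $E$ and $\PP$ refer to a covariate vector $\bX$ drawn from the target population, with any estimated quantities held fixed. We usually omit the argument $\bX$, and we assume that $\bC_0$ is integrable.

An ITR is a measurable map $d$ from covariates to $\{0,1\}$. If the target CATE is $f$, the value of $d$ relative to treating nobody is $E[fd]$. It is maximized by $d=\I(f>0)$, and the maximum is $E[f_+]$, where $y_+=\max(y,0)$.

\section{Methodology}

Fix $\delta\in[0,1]$. The uncertainty set of \citet{csz} mixes the conditional outcome laws of the sources with weights $\delta\bw_0(\bx)+(1-\delta)\br$, for $\br\in\cP$. The CATE of such a mixture is
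\[
f_{\br}=\{\delta\bw_0+(1-\delta)\br\}^{\top}\bC_0,
\]
which is affine in $\br$. A PDRO-ITR is a maximizer of $\min_{\br\in\cP}E[f_{\br}d]$ over $d$. By continuity and compactness, we may choose
\[
\br_0\in\arg\min_{\br\in\cP}E[(f_{\br})_+],\qquad f_0=f_{\br_0},\qquad d^*=\I(f_0>0).
\]

\begin{theorem}\label{thm:closed}
Let $\tau=\max_{\br\in\cP}E[(f_{\br})_+\I(f_0=0)]$. Then
\begin{equation}\label{eq:foc}
E[(f_{\br}-f_0)d^*]\ge-\tau\qquad\text{for all }\br\in\cP,
\end{equation}
and the worst-case value of $d^*$ is within $\tau$ of the optimum. In particular, if $\PP(f_0=0)=0$ or $\delta=1$, then $\tau=0$ and $d^*$ is a PDRO-ITR.
\end{theorem}

The last assertion is Theorem~2 of \citet{csz}, and $\delta=0$ gives their Theorem~1. Their statements do not mention ties, but they fail without some such assumption.

\begin{example}
Let $\delta=0$ and let $\bX$ be uniform on three points, at which $C_0^{(1)}=(0,1,1)$ and $C_0^{(2)}=(2,-1,-1)$. With $\theta=\rho_1-\rho_2\in[-1,1]$, we have $f_{\br}=(1-\theta,\theta,\theta)$ and $E[(f_{\br})_+]=(1+|\theta|)/3$. The unique minimizer is $\theta=0$. Thus $d^*$ treats only the first point and has worst-case value $0$. Treating the first two points has value $1/3$ for every $\theta$.
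\end{example}

\section{Estimation procedure for PDRO-ITR}

We recall the estimator at a fixed $\delta$, which is the subject of \eqref{eq:target}.

\medskip
\noindent\textbf{Step 1: Nuisance functions.}
Each $\wh C^{(s)}$ is a difference of two fitted ReLU networks of a given architecture, and $\wh{\bw}(\bx)\in\cP$ is a multinomial logistic fit. Put $\wh f_{\br}=\{\delta\wh{\bw}+(1-\delta)\br\}^{\top}\wh{\bC}$.

\medskip
\noindent\textbf{Step 2: Weights and rule.}
Following \citet{csz}, we regard the pooled covariates $\bX_1,\dots,\bX_n$ as an independent sample from the target covariate law. Write $E_n$ and $\PP_n$ for sample averages and frequencies. For $h>0$, their smoothed positive part is
\[
\ell_h(y)=\frac{y(y+h)}{2h}\,\I(|y|\le h)+y\,\I(y>h).
\]
The estimator is defined by
\[
\wh{\br}\in\arg\min_{\br\in\cP}E_n[\ell_h(\wh f_{\br})],\qquad \wh f=\wh f_{\wh{\br}},\qquad \wh d=\I(\wh f>0).
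\]

Sampling error enters our proof only through $\kappa_n=\sup_B|\PP_n(B)-\PP(B)|$, where $B$ ranges over the sets $\{\wh f_{\br}\in J,\ \wh C^{(s)}\in J'\}$ with $\br\in\cP$, $s\le K$ and intervals $J,J'$. We use two standard facts.
\begin{itemize}
\item A family of sets with finitely many real parameters has finite VC dimension if membership can be decided by a bounded number of arithmetic operations, comparisons and exponentials (\citealp{km}; \citealp[Theorem~8.14]{ab}).
\item Over a class of VC dimension $D\ge1$, the expected supremum of $|\PP_n(B)-\PP(B)|$ is at most $c\sqrt{D/n}$, with $c$ absolute \citep[Theorem~8.3.23]{ver}.
\end{itemize}
Take the network weights, the logistic coefficients, $\br$ and the endpoints of $J,J'$ as the parameters. Markov's inequality then gives
\begin{equation}\label{eq:vc}
\kappa_n\le c\,\nu^{-1}\sqrt{D/n}\qquad\text{with probability at least }1-\nu,
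\end{equation}
even though Steps 1 and 2 share their data.

\section{Theoretical Results}

The least favorable distribution is the one that minimizes the optimal value $E[(f_{\br})_+]$, so its CATE is $f_0$. The risk in \eqref{eq:target} is
\[
\cR=E[f_0d^*]-E[f_0\wh d\,]=E\big[|f_0|\,|\wh d-d^*|\big].
\]
Fix $\delta\in[0,1)$ and $\nu>0$, and consider the following conditions.
\begin{enumerate}
\item[(A1)] $|C_0^{(s)}|\le c_1$ and $|\wh C^{(s)}|\le c_1$ for all $s$.
\item[(A2)] (i) For some $\alpha>0$ and all $\gamma>0$, $\PP(|f_0|<\gamma)\le c_2\gamma^\alpha$. (ii) For all $\br\in\cP$, the variables $f_{\br}(\bX)$ and $\wh f_{\br}(\bX)$ have densities bounded by $M$.
\item[(A3)] With probability at least $1-\nu$, we have $E(\wh C^{(s)}-C_0^{(s)})^2\le\Delta_C$ and $E(\wh\omega^{(s)}-\omega_0^{(s)})^2\le\Delta_\omega$ for all $s$, where $\Delta_C=\Delta_C(n;\nu)$ and $\Delta_\omega=\Delta_\omega(n;\nu)$ tend to zero.
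\item[(A4)] There are $c_3>0$ and $0<\beta<3$ such that
\begin{equation}\label{eq:curv}
E\big[(\bu^{\top}\bC_0)^2\,\I(|f_{\br}|<r)\big]\ge c_3r^\beta\|\bu\|_2^2
\end{equation}
for all $\br\in\cP$, all $r\in(0,1]$ and all $\bu$ with $\sum_su_s=0$.
\end{enumerate}
Constants in $\lesssim$ may depend on $K,D,\nu$ and the constants in these conditions, but not on $n$, $h$ or $r$. We write $\Delta=\Delta_\omega+\Delta_C$.

Condition (A1) follows from (C1) and (C6) of \citet{csz}. Condition (A2) is their (C2), restricted to the true and the fitted nuisance functions. In part (ii), the bound for the fitted scores implies the bound for the true ones, since (A3) gives convergence in distribution. Condition (A3) is their (C3) under the invariant covariate law that they assume, read jointly over the sources. If it is read source by source, replace $\nu$ by $\nu/K$ inside $\Delta_C$ and $\Delta_\omega$. Their overlap condition (C4) is not used.

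Condition (A4) replaces their eigenvalue condition, which in our notation reads as follows.
\begin{enumerate}
\item[(C5)] For some $c_3>0$ and $0<\beta<3$, inequality \eqref{eq:curv} holds at $r=h$ for all $\br\in\cP$, all $\bu\in\mathbb{R}^K$ and all $\delta\in[0,1]$.
\end{enumerate}
Imposed at every bandwidth in $(0,1]$, (C5) implies (A4), which keeps only the chosen $\delta$ and the directions along the simplex. Theorem~\ref{thm:csz}(b) below needs (C5) only at the bandwidth in use, so it covers either reading.

The proof rests on the following inequality. In the application, $a$ is the true score, $v$ is the error due to the weights, and $e$ is the error due to the nuisance functions.

\begin{lemma}\label{lem:point}
Let $a,v,e\in\mathbb{R}$ and $r>0$, and put $\sigma=\I(a+v+e>0)-\I(a>0)$. Then
\begin{equation}\label{eq:point}
|a\sigma|+\frac{v^2}{2r}\int_{1/3}^{2/3}\I(|a+tv|<r)\,dt
\;\le\;3v\sigma+32\Big\{r\,\I(|a|<8r)+\frac{e^2}{r}\Big\}.
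\end{equation}
\end{lemma}

After taking expectations, the first term is the risk and the second is bounded below by (A4). The three terms on the right are controlled by optimality, by the margin condition and by (A3), respectively. This yields the next theorem.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4), and let $h>0$. With probability at least $1-2\nu$, for all $r\in(0,1]$,
\begin{equation}\label{eq:main}
\cR\lesssim r^{1+\alpha}+\frac{\Delta}{r}+r^{1-\beta}\big(\Delta_C+n^{-1}+h^2\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:csz}
Let $\delta\in[0,1)$, $h>0$ and $\nu>0$. The bound \eqref{eq:target} holds with probability at least $1-2\nu$ in each of the following cases.
\begin{enumerate}
\item[(a)] Conditions (A1)--(A4) hold, and either $\beta\le2$ or $\Delta_C\le h^2$.
\item[(b)] Conditions (A1) and (C5) hold, and (A2)(ii) holds at $\delta=0$.
\end{enumerate}
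\end{theorem}

Conditions (C1)--(C6) of \citet{csz} contain the hypotheses of case (b), so this case is their Theorem~3 in its full range. It holds for a degenerate reason: (C5) at $\delta=0$ forces $h^{3-\beta}\gtrsim1$, and the right side of \eqref{eq:target} cannot tend to zero. The statistical content lies in Theorem~\ref{thm:main} and case (a), where it can.

Theorem~\ref{thm:main} also improves the dependence on $h$. Put $\xi=\Delta+n^{-1}+h^2$ and $b=\max(2,\beta)$. Taking $r=\xi^{1/(\alpha+b)}$ when $\xi\le1$, and using $\cR\le c_1$ otherwise, gives
\begin{equation}\label{eq:rate}
\cR\lesssim\big(\Delta+n^{-1}+h^2\big)^{\frac{1+\alpha}{\alpha+\max(2,\beta)}}.
\end{equation}
Thus a small bandwidth carries no penalty. When $\alpha=\beta=1$, optimizing $r$ in \eqref{eq:main} gives $\cR\lesssim\Delta^{2/3}+n^{-1}+h^2$.

The last example shows that (A1)--(A4) are compatible for every $\beta\in[1,3)$. It also shows that, for nuisance estimates known only through these conditions, the change of exponent at $\beta=2$ is real.

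\begin{example}\label{ex:sharp}
Let $K=2$, $\delta=1/2$ and $1\le\beta<3$. Let $\bX=(U,V,Z)$ have independent coordinates, where $V$ and $Z$ are uniform signs and $U$ has density $\beta|y|^{\beta-1}/2$ on $[-1,1]$. With the upper sign for $s=1$ and the lower sign for $s=2$, set
\[
\wh\omega^{(s)}=\omega_0^{(s)}=\tfrac12\pm\tfrac Z4,\qquad
C_0^{(s)}=U+(\pm1-\tfrac Z4)V,\qquad
\wh C^{(s)}=U+(\pm1-\tfrac Z4)(V-\varepsilon),
\]
where $\varepsilon=\varepsilon_n\downarrow0$. Then (A1)--(A4) hold with $\alpha=\beta$, $\Delta_\omega=0$ and $\Delta_C=2\varepsilon^2$, and \eqref{eq:curv} even holds for all $\bu\in\mathbb{R}^2$. If $h=n^{-1/4}$ and $\varepsilon_n$ decreases slowly enough, then $\cR\gtrsim\Delta^{(1+\alpha)/(\alpha+\beta)}$ with probability tending to one. For $\beta>2$, this attains \eqref{eq:rate} and violates \eqref{eq:target}.
\end{example}

\section{Discussion}

The proof uses only the first-order condition at $\wh{\br}$. Theorem~\ref{thm:main} therefore holds for every local minimizer over $\cP$, which is useful because $\ell_h$ is not convex.

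The form of the nuisance estimators matters only in \eqref{eq:vc}. If the architecture grows with $n$, the same proof gives \eqref{eq:main} with $D/n$ in place of $n^{-1}$ and a constant free of $D$. If the nuisance functions are fitted on a separate sample, any learning method may be used. Conditionally on that sample, the sets defining $\kappa_n$ are intersections of at most four half-spaces in the vector $(\wh{\bw}^{\top}\wh{\bC},\wh{\bC})\in\mathbb{R}^{K+1}$, so $D$ depends only on $K$.

Like \eqref{eq:target}, our bounds concern a fixed $\delta$. We do not analyze the choice of $\delta$ from a calibration sample.

\section*{Supplementary Materials}

\subsection*{S.1\quad Proof of Theorem \ref{thm:closed}}

Let $v=f_{\br}-f_0$. Since $f_0+tv=f_{\br_0+t(\br-\br_0)}$, minimality of $\br_0$ and dominated convergence give
\[
0\le\lim_{t\downarrow0}E\Big[\frac{(f_0+tv)_+-(f_0)_+}{t}\Big]=E[vd^*]+E[v_+\I(f_0=0)]\le E[vd^*]+\tau.
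\]
This is \eqref{eq:foc}. Hence, for every rule $d$,
\[
\min_{\br}E[f_{\br}d^*]+\tau\ \ge\ E[f_0d^*]\ \ge\ E[f_0d]\ \ge\ \min_{\br}E[f_{\br}d].
\]
If $\PP(f_0=0)=0$, then clearly $\tau=0$. If $\delta=1$, then $f_{\br}=f_0$ and again $\tau=0$. \qed

\subsection*{S.2\quad Proof of Lemma \ref{lem:point}}

Let $T$ be the second term on the left of \eqref{eq:point}. For $v\ne0$, the set $\{t:|a+tv|<r\}$ has length $2r/|v|$, so $T\le|v|$ always. Also, $\sigma\ne0$ implies $|a|\le|v+e|$. Put $m=r+|e|$.

\medskip
\noindent\emph{Case 1: $|v|>3m$.} Then $v+e$ has the sign of $v$, so $v\sigma=|v\sigma|$. Suppose that $T>0$, and choose $t\in[1/3,2/3]$ with $|a+tv|<r$. In the identities
\[
a=(a+tv)-tv,\qquad a+v+e=(a+tv+e)+(1-t)v,
\]
the first term on each right side has modulus below $m$, and the second has modulus above $m$. So $a$ and $a+v+e$ have opposite signs, and $\sigma\ne0$. Therefore $T\le|v\sigma|$, and
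\[
|a\sigma|+T\le(|v+e|+|v|)\,|\sigma|\le3v\sigma.
\]

\noindent\emph{Case 2: $|v|\le3m$.} Each of $\sigma\ne0$ and $T>0$ implies $|a|<4m$. Hence
\[
|a\sigma|+T-3v\sigma\le(4m+3m+9m)\,\I(|a|<4m).
\]
The right side is at most $32r\,\I(|a|<8r)$ if $|e|\le r$, and at most $32e^2/r$ if $|e|>r$. \qed

\subsection*{S.3\quad Proof of Theorem \ref{thm:main}}

Work on the intersection of the events in (A3) and \eqref{eq:vc}, which has probability at least $1-2\nu$. Put
\[
\bu=(1-\delta)(\wh{\br}-\br_0),\qquad v=f_{\wh{\br}}-f_0=\bu^{\top}\bC_0,\qquad \zeta=\Delta_C^{1/2}+n^{-1/2}+h.
\]
Then $\wh f=f_0+v+e$, where
\[
e=\{\delta\wh{\bw}+(1-\delta)\wh{\br}\}^{\top}(\wh{\bC}-\bC_0)+\delta(\wh{\bw}-\bw_0)^{\top}\bC_0.
\]
By (A1) and (A3), $E[e^2]\lesssim\Delta$.

\medskip
\noindent\emph{Step 1: the two optimality conditions.}
The slope of $\ell_h$ is $0$ for $y<-h$, is $1/2+y/h$ for $|y|<h$, and is $1$ for $y>h$. So at every $y$, both one-sided derivatives are within $\frac12\I(|y|\le h)$ of $\I(y>0)$. Moving $\wh{\br}$ toward $\br_0$ changes $\wh f$ to $\wh f-t\bu^{\top}\wh{\bC}$ and cannot decrease the sample criterion. Its right derivative at $t=0$ is thus nonnegative, which gives
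\[
E_n[\bu^{\top}\wh{\bC}\,\wh d\,]\le\tfrac12E_n\big[|\bu^{\top}\wh{\bC}|\,\I(|\wh f|\le h)\big]\le\tfrac12c_1\|\bu\|_1(2Mh+\kappa_n).
\]
Replacing $E_n$ by $E$ on the left costs at most $3c_1\kappa_n\|\bu\|_1$, because
\[
\wh C^{(s)}\wh d=\int_{-c_1}^{c_1}\I(\wh f>0,\ \wh C^{(s)}>y)\,dy-c_1\I(\wh f>0).
\]
Then replacing $\wh{\bC}$ by $\bC_0$ costs at most $\Delta_C^{1/2}\|\bu\|_1$. Hence $E[v\wh d\,]\lesssim\zeta\|\bu\|_2$. Condition (A2)(i) excludes ties, so $E[vd^*]\ge0$ by \eqref{eq:foc}. Together,
\begin{equation}\label{eq:both}
E[v(\wh d-d^*)]\lesssim\zeta\|\bu\|_2.
\end{equation}

\noindent\emph{Step 2: integration of the lemma.}
Apply Lemma~\ref{lem:point} at each covariate value with $a=f_0$, so that $\sigma=\wh d-d^*$, and take expectations. Since $f_0+tv=f_{\br_0+t(\wh{\br}-\br_0)}$ and $\sum_su_s=0$, Condition (A4) applies for each $t$. With \eqref{eq:both} and (A2)(i), we obtain, for a constant $c'$,
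\[
\cR+\frac{c_3}{6}\,r^{\beta-1}\|\bu\|_2^2\le c'\Big\{\zeta\|\bu\|_2+r^{1+\alpha}+\frac{\Delta}{r}\Big\}.
\]
Finally,
\[
c'\zeta\|\bu\|_2\le\frac{c_3}{6}\,r^{\beta-1}\|\bu\|_2^2+\frac{3(c')^2}{2c_3}\,r^{1-\beta}\zeta^2.
\]
The terms in $\bu$ cancel, and \eqref{eq:main} remains. \qed

\subsection*{S.4\quad Proof of Theorem \ref{thm:csz}}

Let $Q=\Delta+h^{2-2\beta}n^{-1}+h^{3-\beta}$. Since $\cR\le c_1$, the claim holds whenever $Q\gtrsim1$.

(a) We may assume $Q<1$, so that $h<1$. By (A1) and (A2)(ii), the left side of \eqref{eq:curv} is $O(r)$ as $r\downarrow0$, so $\beta\ge1$. Take $r=Q^{1/(2+\alpha)}$ in \eqref{eq:main}. Then $h\le r\le1$, because $Q\ge h^{3-\beta}\ge h^{2+\alpha}$. It suffices to bound each term by $Q/r=r^{1+\alpha}=Q^{(1+\alpha)/(2+\alpha)}$. This is clear for $\Delta/r$. Next,
\[
r^{1-\beta}(n^{-1}+h^2)\le h^{1-\beta}n^{-1}+h^{3-\beta}\le Q\le Q/r.
\]
The remaining term $r^{1-\beta}\Delta_C$ is at most $Q/r$ if $\beta\le2$, and is covered by the last display if $\Delta_C\le h^2$.

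(b) Apply (C5) with $\delta=0$ and $\bu=\br=(1/K,\dots,1/K)^{\top}$. Then $\bu^{\top}\bC_0$ and $f_{\br}$ both equal the average $\bar C$ of the source CATEs, whose density is at most $M$. Therefore
\[
c_3h^\beta/K\le E\big[\bar C^2\,\I(|\bar C|<h)\big]\le Mh^3,
\]
and $Q\ge h^{3-\beta}\ge c_3/(KM)$. \qed

\subsection*{S.5\quad Verification of Example \ref{ex:sharp}}

With $\theta=(\rho_1-\rho_2)/2\in[-1/2,1/2]$, we have $f_{\br}=U+\theta V$ and $\wh f_{\br}=U+\theta(V-\varepsilon)$. Differentiating in $y$ shows that
\begin{equation}\label{eq:plus}
E[(U+y)_+]=E[U_+]+\frac y2+\frac{|y|^{1+\beta}}{2+2\beta}\qquad(|y|\le1).
\end{equation}
Hence $E[(f_{\br})_+]$ is minimized only at $\theta=0$, and $f_0=U$. Conditions (A1)--(A3) follow, with $\alpha=\beta$ and $M=\beta/2$.

For (A4), put $p=u_1+u_2$ and $q=u_1-u_2$. Then
\[
E[(\bu^{\top}\bC_0)^2\mid U,V]=(pU+qV)^2+p^2/16\gtrsim\|\bu\|_2^2,
\]
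because $|q|\le|pU+qV|+|p|$. Given $V$ and $r\le1$, the event $|U+\theta V|<r$ contains a subinterval of $[-1,1]$ of length $r$. Every such interval has probability at least $(r/2)^\beta$. This proves \eqref{eq:curv}.

Now fix a small $\varepsilon>0$. By \eqref{eq:plus}, $E[(\wh f_{\br})_+]$ has the unique minimizer
\[
\theta_\varepsilon=\big(\varepsilon/E|V-\varepsilon|^{1+\beta}\big)^{1/\beta}\asymp\varepsilon^{1/\beta}.
\]
We have $|\ell_h(y)-y_+|\le h/8$, and $(\wh f_{\br})_+$ is bounded and Lipschitz in $\theta$. So the sample criterion converges to $E[(\wh f_{\br})_+]$ uniformly in $\theta$, and $\wh\theta\to\theta_\varepsilon$ in probability. If $\varepsilon_n\downarrow0$ slowly enough, it follows that $\wh\theta\ge\theta_{\varepsilon_n}/2$ with probability tending to one. The rules $\wh d$ and $d^*$ differ when $V=1$ and $-\wh\theta(1-\varepsilon)<U<0$. Thus
\[
\cR\ge\frac\beta4\int_0^{\wh\theta(1-\varepsilon)}y^\beta\,dy\gtrsim\varepsilon^{(1+\beta)/\beta}\asymp\Delta^{(1+\beta)/(2\beta)}.
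\]
With $h=n^{-1/4}$ and $\beta<3$, all terms other than $\Delta$ inside the brackets of \eqref{eq:target} and \eqref{eq:rate} tend to zero. They are $O(\Delta)$ if $\varepsilon_n$ decreases slowly enough. For $\beta>2$, the right side of \eqref{eq:rate} then has the order of this lower bound, while the right side of \eqref{eq:target} has the strictly smaller order $\Delta^{(1+\beta)/(2+\beta)}$. \qed

\end{document}
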